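# Stock-Out Cascades in Dynamic Cross-Selling with Discounted Packages and Balanced Inventories

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Lost Sales model of dynamic cross-selling of Netessine, Savin and Xiao, with $m$ products and Poisson arrivals over a horizon of length $N$. A product that sells out no longer brings in customers to whom other products can be offered. We ask how much this costs and how far the effect spreads.

We assume that packages sell only at a discount, that the highest acceptable surcharge depends only on the added product, and that every product can be offered with some other product. For fixed $m$ and inventories within $O(\sqrt N)$ of expected demand, we prove that the optimal revenue equals a separable hindsight bound minus
$$\gamma_1N^{1/4}+\gamma_2N^{1/8}+\dots+\gamma_{m-1}N^{1/2^m},$$
with explicit coefficients. The remainder is $O(1)$ if the highest surcharge is accepted with positive probability, and $O(\log^2N)$ for linear reservation functions. A simple protection-level policy is optimal to the same accuracy. For identical products and large $N$, the best static packaging arranges the products in mutual pairs, with one triangle if $m$ is odd.

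## 1 Introduction

An online retailer can clear a slow-selling product by offering it at a discount to customers who came for something else. This channel depends on the inventory of other products. When the product that attracts those customers sells out, the offers stop.

Netessine, Savin and Xiao [11] model cross-selling in two settings. In their Emergency Replenishment (ER) model, missing items can be procured, and the value function under static packaging is a sum of single-product functions. In their Lost Sales (LS) model this decomposition fails, and they turn to heuristics. They find cross-selling most valuable when inventory is close to expected demand. We determine, in that regime, the size and form of the non-separable part of the LS value function.

The intuition is as follows. A product with unexpectedly high demand sells out about $N^{1/2}$ time units before the end. Its packaging complement must be cleared by then, while the complement's remaining demand is still uncertain by about $N^{1/4}$ units. This is a newsvendor problem with cost of order $N^{1/4}$. With constant probability the newsvendor runs short, so the complement sells out about $N^{1/4}$ time units early. The next product then loses order $N^{1/8}$, and so on.

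This paper makes three contributions, all under the assumptions of Section 2. First, we show that the firm can ignore the effect of its decisions on this cascade at bounded cost. This gives a simple policy within $O(1)$ or $O(\log^2N)$ of the optimum, whereas the two-stage heuristic of [11] loses order $\sqrt N$. Second, we expand the optimal revenue to the same accuracy, for both static and dynamic packaging. Third, we use the expansion to measure the failure of decomposition and to rank packaging schemes.

Section 2 states the model. Section 3 treats the policy, Section 4 treats the value function, and Section 5 concludes. Proofs are in the Appendix.

### 1.1 Related literature

Later work on cross-selling includes the pricing of promotional products (Aydin and Ziya [3]), personalized bundles (Ettl et al. [8]) and learning with add-on discounts (Simchi-Levi et al. [12]). Chen et al. [7] give a $1/4$-competitive algorithm for recommendations at checkout under adversarial arrivals. We know of no published expansion of the LS value function, and no published policy with a bounded optimality gap for that model.

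Bounded regret against hindsight is known for many allocation problems in which the seller may turn away any request (Arlotto and Gurvich [1], Bumpensanti and Wang [5], Vera et al. [13]). In the LS model, customers cannot be refused their first choice, and we show that regret against our hindsight bound grows polynomially. We therefore compare directly with the optimal policy, as Wang and Wang [14] do for price-based revenue management.

Our policy adds a buffer to Littlewood's protection level [10]. The size of the buffer follows the "conservativeness with respect to gaps" principle of Besbes et al. [4]. Their $O(\log^2N)$ bound for the multi-secretary problem was shown to be tight by Zhang [15]. Here the deadline that governs the buffer is random and depends on the decisions for other products. Finally, our ranking of static schemes contrasts with the advantage of long chains in process flexibility (Jordan and Graves [9], Asadpour et al. [2]).

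## 2 Modeling cross-selling with discounted packages

We use the continuous-time version of the model in [11]. There are $m\ge2$ products with prices $p_j$ and initial inventories $I_j$, sold over $[0,N]$ with $N\ge3$. Requests for product $j$ form a Poisson process $A_j$ of rate $\lambda_j>0$, and these processes are independent.

A *packaging graph* lists the permitted pairs $(i,j)$, $i\neq j$. For such a pair we call $i$ a *host* of $j$, and we write $H(j)$ for the set of hosts of $j$. Static packaging gives each product one permitted complement. Fully dynamic packaging permits all pairs.

A request for a sold-out product is lost. Otherwise the customer buys her first choice $i$, and the firm may offer one permitted, in-stock complement $j$ for a surcharge $x\ge0$. She accepts with probability $f_{ij}(x)$, which is non-increasing and left-continuous in $x$. Policies are non-anticipating and may be randomized. We write $R(\pi)$ for the expected revenue of policy $\pi$, and $V_N(I)=\sup_\pi R(\pi)$.

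We make two assumptions.

**(H)** Every product has a host.

**(D)** There are $r_j\in(0,p_j)$ and $\alpha\in[0,1]$ such that, for each permitted pair, $f_{ij}(x)=0$ for $x>r_j$ and
$$c\,y^\alpha\le f_{ij}(r_j-y)\le C\,y^\alpha\qquad(0\le y\le r_j,\ \ 0^0=1).$$

The case $\alpha=0$ covers any reservation distribution when the firm commits to a discount of at least $p_j-r_j$ and that discount attracts some buyers. The case $\alpha=1$ covers linear reservation functions. Put $\varepsilon_N=1$ if $\alpha<1$, and $\varepsilon_N=\log^2N$ if $\alpha=1$.

Fix $K>0$. Inventories are *balanced* if
$$z_j=\frac{I_j-\lambda_jN}{\sqrt{\lambda_jN}}\in[-K,K]\quad\text{for all }j.$$
The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\Theta(\cdot)$, may depend on $K$ and on the model parameters, including $m$. They never depend on $N$, $I$ or the policy being evaluated. We write $Z$ for a standard normal variable, with density $\phi$ and distribution function $\Phi$.

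Let $S_j=I_j-A_j(N)$, and let $Y_j$ be the number of units of $j$ sold as complements. The number of lost requests for $j$ is $L_j=(Y_j-S_j)^+$. Let $M(\pi)\ge0$ be the expected sum of the markdowns $r_j-x$ over all packages sold. Then
$$R(\pi)=\sum_j\big(p_j\lambda_jN+E[r_jY_j-p_jL_j]\big)-M(\pi).\tag{1}$$
The maximum of $r_jy-p_j(y-s)^+$ over $y\ge0$ is $h_j(s)=r_js^+-p_js^-$. Hence $V_N(I)$ is at most the separable *hindsight bound*
$$U_N(I)=\sum_j\big(p_j\lambda_jN+Eh_j(S_j)\big).\tag{2}$$
For balanced inventories, $U_N$ exceeds the revenue without cross-selling by $\sum_jr_jES_j^+=\Theta(\sqrt N)$.

## 3 A near-optimal policy for the Lost Sales model

### 3.1 Newsvendor targets

Let $T_j$ be the time remaining when product $j$ sells out, with $T_j=0$ if it never does. Product $j$ cannot be cross-sold after its *cut-off*
$$\beta_j=N-\min_{i\in H(j)}T_i,$$
which is a stopping time. Its projected surplus and the standard deviation of its remaining demand are
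$$X_j(t)=I_j-A_j(t)-\lambda_j(N-t),\qquad v_j(t)=\sqrt{\lambda_j(N-t)}.$$
We abbreviate $X_j=X_j(\beta_j)$ and $v_j=v_j(\beta_j)$. Put
$$\zeta_j=\Phi^{-1}(1-r_j/p_j),\qquad \kappa_j=p_j\phi(\zeta_j),\qquad \delta_j=Y_j-(X_j-\zeta_jv_j)^+.$$
Thus $\delta_j$ measures how far package sales are from the single-product newsvendor target at the cut-off.

**Proposition 1**

*For every $N$, every inventory vector $I$ and every policy $\pi$,*
$$V_N(I)-R(\pi)\le C\Big(1+\sum_jE|\delta_j|\Big)+M(\pi).$$

Holding back extra units of a product postpones the cut-offs of its complements. Proposition 1 shows that exploiting this effect gains at most a constant, even when the packaging graph has cycles.

### 3.2 The buffered protection policy

Let $s$ be the remaining time and $x_j$ the current inventories, evaluated just before an arrival. The quantity $u_j=\min\{s,\sum_{i\in H(j)}x_i\}$ reaches zero exactly at the cut-off.

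**Definition 1**

Product $j$ is *open* if
$$x_j\ge\lambda_js+\zeta_j\sqrt{\lambda_js}+a(u_j),\qquad a(u)=K_1\sqrt{(u+3)\log(u+3)},$$
and *closed* otherwise. When a customer buys product $i$, the policy $\pi^B$ draws one of its permitted complements $j$, if there are any, uniformly at random. If $j$ is open, it is offered at the surcharge $r_j-\rho_j(u_j)$. Here $\rho_j\equiv0$ if $\alpha=0$, and otherwise
$$\rho_j(u)=\min\Big\{r_j,\ \Big(K_2\sqrt{\log(u+3)/(u+3)}\Big)^{1/\alpha}\Big\}.$$

For comparison, the two-stage heuristic $\pi^T$ of [11] offers the available complement and the surcharge that maximize $f_{ij}(x)\big(x-p_jP(\mathrm{Poisson}(\lambda_js)\ge x_j)\big)$.

**Proposition 2**

*There are positive constants $K_1,K_2,\eta$ such that the following hold.*

*a) For balanced inventories, $\pi^B$ satisfies $E|\delta_j|\le C$ for all $j$ and $M(\pi^B)\le C\varepsilon_N$. Hence $V_N(I)-R(\pi^B)\le C\varepsilon_N$.*

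*b) If $\alpha=0$, the same conclusions hold whenever $|I_j-\lambda_jN|\le\eta N$ for all $j$.*

*c) For balanced inventories and large $N$, $V_N(I)-R(\pi^T)\ge c\sqrt N$.*

The two-stage heuristic thus forfeits a constant fraction of the gain from cross-selling. It discounts an apparent surplus early, when waiting would cost almost nothing. The buffer postpones those sales until the cut-off approaches.

## 4 The value function

### 4.1 The stock-out cascade

**Definition 2**

Let $G_j,Z_j$, $j=1,\dots,m$, be independent standard normal variables. Put $\mathcal D_1=\{j:G_j>z_j\}$, and $\tau_j=(G_j-z_j)/\sqrt{\lambda_j}$ for $j\in\mathcal D_1$. For $k=1,2,\dots$:

- $\mathcal C_k$ is the set of $j\notin\mathcal D_1$ whose hosts all lie in $\mathcal D_1\cup\dots\cup\mathcal D_k$, with at least one in $\mathcal D_k$. For such $j$, put $\theta_j=\min\{\tau_i:i\in H(j)\cap\mathcal D_k\}$.
- $\mathcal D_{k+1}=\{j\in\mathcal C_k:Z_j>\zeta_j\}$. For such $j$, put $\tau_j=(Z_j-\zeta_j)\sqrt{\theta_j/\lambda_j}$.

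Finally, let
$$\gamma_k(z)=E\sum_{j\in\mathcal C_k}\kappa_j\sqrt{\lambda_j\theta_j}.$$

The set $\mathcal D_k$ represents the products that sell out about $N^{1/2^k}$ time units early, and $\mathcal C_k$ those that are cut off at that scale. By induction the sets $\mathcal D_1,\mathcal C_1,\mathcal C_2,\dots$ are disjoint, so $\mathcal C_k$ is empty for $k\ge m$.

Let $V^{ER}_N$ be the optimal value of the ER model with replenishment costs equal to the prices $p_j$. There a request for a sold-out product earns nothing, but the customer can still be offered a package.

**Proposition 3**

*Uniformly over balanced inventories,*

*a) $V_N^{ER}(I)=U_N(I)+O(\varepsilon_N)$;*

*b) $\displaystyle V_N(I)=U_N(I)-\sum_{k=1}^{m-1}\gamma_k(z)\,N^{1/2^{k+1}}+O(\varepsilon_N)$.*

The sum in part b) is therefore the cost of losing the customers of sold-out products. In this ER model, all graphs satisfying (H) perform alike up to $O(\varepsilon_N)$. In the LS model, the graph enters through the coefficients $\gamma_k$.

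### 4.2 Static packaging

Under (H), a static scheme is a permutation without fixed points. Write $\mu(b,x)=E[((Z-x)^+)^b]$. Let $e_k(N)$ be the smallest uniform error, over balanced $I$, with which $V_N$ can be approximated by a sum of functions that each depend on at most $k$ inventories.

**Proposition 4**

*Suppose the packaging graph is a permutation whose longest cycle has length $\ell$.*

*a) Summing over directed paths $i_0\to\dots\to i_k$ of distinct products,*
$$\gamma_k(z)=\sum\kappa_{i_k}\sqrt{\lambda_{i_k}}\ \mu(2^{-k},z_{i_0})\prod_{l=1}^{k}\Phi(z_{i_l})\prod_{l=1}^{k-1}\mu(2^{l-k},\zeta_{i_l})\prod_{l=0}^{k-1}\lambda_{i_l}^{-2^{l-k-1}}.$$

*b) For $1\le k<\ell$, $e_k(N)=\Theta(N^{1/2^{k+1}})$.*

Every exponent $1/4,1/8,\dots,1/2^\ell$ thus occurs with a positive coefficient. Allowing one more product in each term of a decomposition reduces the order of the error to its square root, and no further.

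### 4.3 Comparing packaging schemes

**Proposition 5**

*Let all products have the same $\lambda$, $p$, $r$ and the same balanced inventory, and let (D) hold for all pairs. Suppose prices are chosen optimally under each scheme. For all large $N$:*

*a) Every optimal static scheme consists of 2-cycles, together with one 3-cycle if $m$ is odd. Permutations of any other cycle type earn $\Theta(N^{1/8})$ less. Static schemes that are not permutations earn at least $c\sqrt N$ less.*

*b) Fully dynamic packaging exceeds the best static scheme by*
$$m\kappa\,\Phi(z)\,(\lambda N)^{1/4}\int_0^\infty\big(\Phi(-z-y^2)-\Phi(-z-y^2)^{m-1}\big)\,dy+O(N^{1/8}).$$

Pairs do best because they stop the cascade: when the second product of a pair sells out, its only complement is already gone.

## 5 Summary

Table 1 collects the orders of the losses for balanced inventories under (H) and (D).

| Setting | Loss against $U_N$ |
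|---|---|
| ER with costs $p_j$, optimal policy | $O(\varepsilon_N)$ |
| LS, fully dynamic packaging or pairs, optimal policy or $\pi^B$ | $\gamma_1N^{1/4}+O(\varepsilon_N)$ |
| LS, one cycle of length $m$, optimal policy or $\pi^B$ | $\gamma_1N^{1/4}+\dots+\gamma_{m-1}N^{1/2^m}+O(\varepsilon_N)$ |
| LS, two-stage heuristic | at least $c\sqrt N$ for large $N$ |

*Table 1. Losses against the hindsight bound. The coefficients depend on the graph.*

The higher terms are mainly of structural interest. For a symmetric 4-cycle with $\lambda=1$, $z=0$ and $r=p/2$, the three coefficients per product are about $0.082p$, $0.018p$ and $0.004p$. Our results do not cover undiscounted packages, maximal surcharges that depend on the host, or a number of products that grows with $N$.

## Appendix

We drop the product index when it is fixed. We repeatedly use $|\sqrt{x^+}-\sqrt{y^+}|\le\sqrt{|x-y|}$.

For $y,v\ge0$ let $g(y,v)=\min\{\sqrt y,\ y/\sqrt v\}$, with $g(y,0)=\sqrt y$. This function is non-decreasing, concave and subadditive in $y$, and non-increasing in $v$. Moreover,
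$$g(y,v)\le\sqrt2\,\big(g(y,v')+\sqrt{v'-v}\big)\qquad(v\le v').\tag{3}$$
This is immediate if $v\ge v'/2$. Otherwise use $\sqrt y\le g(y,v')+\sqrt{v'}$ and $v'\le2(v'-v)$.

**Lemma A1**

*a) For each $v\ge0$ there is a non-decreasing function $Q_v$ such that $Q_v(Z)$ is Poisson with mean $v^2$ and $E|Q_v(Z)-v^2-vZ|\le C$. For $v>0$, also $\sup_x|P(Q_v(Z)\le v^2+vx)-\Phi(x)|\le C/v$.*

*b) Suppose a counting process $J$ has intensity at least $\nu$ between bounded stopping times $\sigma\le\sigma'$. Then $\nu E(\sigma'-\sigma)\le EJ(\sigma,\sigma']$ and*
$$P\big(\sigma'-\sigma\ge t,\ J(\sigma,\sigma']\le x\big)\le e^{x-\nu t/2}.$$

*c) Under any policy, $E|\sqrt{\lambda_jT_j}-\sqrt{L_j}|\le1$.*

*d) For real $y,y'$, $E\big|\sqrt{(y+vZ)^+}-\sqrt{(y'+vZ)^+}\big|\le Cg(|y-y'|,v)$.*

**Proof of Lemma A1**

a) Let independent centered variables $\xi_i$ have total variance one. The Wasserstein and Kolmogorov distances between their sum and $Z$ are both at most an absolute constant times $\sum E|\xi_i|^3$ [6, Chapter 3]. Split the standardized Poisson variable into $n$ identically distributed pieces. As $n\to\infty$, this sum tends to $1/v$. The quantile coupling attains the Wasserstein distance.

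b) The first claim follows by compensating $J$. The second follows by stopping the supermartingale $\exp\{-J(\sigma,t]+(1-e^{-1})\nu(t-\sigma)\}$ at $\sigma'$.

c) Given the history at the stopping time $N-T_j$, the variable $L_j$ is Poisson with mean $\lambda_jT_j$. Now use $|\sqrt L-\sqrt y|\le|L-y|/\sqrt y$ for $y>0$.

d) The bound $\sqrt{|y-y'|}$ holds pointwise. For $v>0$, the derivative of $y\mapsto E\sqrt{(y+vZ)^+}$ is at most $v^{-1/2}\sup_xE|Z+x|^{-1/2}\le C/\sqrt v$. The integrand is monotone in $y$, so this gives the other bound. ∎

### Proof of Proposition 1

*Step 1: revenue at the cut-offs.* For each product define
$$w(v,x,y)=ry-pE(y-x+vZ)^+,\qquad w^*(v,x)=\max_{y\ge0}w(v,x,y).$$
For $v>0$ we have $\partial_yw=p\,[\Phi(-\zeta)-\Phi((y-x)/v)]$, so the maximizer is $(x-\zeta v)^+$. At a feasible point at distance $t$ from the maximizer, $c\min\{1,t/v\}\le|\partial_yw|\le p$. For $v=0$, $w$ is piecewise linear with slopes $r$ and $r-p$ and has the same maximizer.

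Let $\Delta=\sum_jE[w_j^*(v_j,X_j)-w_j(v_j,X_j,Y_j)]$. Integrating the derivative bounds gives
$$c\sum_jEg(|\delta_j|,v_j)^2\le\Delta\le C\sum_jE|\delta_j|.\tag{4}$$
Given the history at $\beta_j$, the variable $Y_j$ is known and $X_j-S_j$ is a centered Poisson variable with variance $v_j^2$. By (1) and Lemma A1a,
$$R(\pi)=\sum_j\big(p_j\lambda_jN+Ew_j^*(v_j,X_j)\big)-\Delta-M(\pi)+O(1).\tag{5}$$

Now run an arbitrary second policy $\pi'$ on the same arrivals, using the joint history of both systems. Mark its quantities with primes, and put $d=\sum_jE|v_j-v_j'|<\infty$.

*Step 2: the value of a later cut-off.* Fix a product and let $W(t)=w^*(v(t),X(t))$. For stopping times $\sigma\le\sigma'\le N$ we claim that
$$-C\le EW(\sigma')-EW(\sigma)\le p\,E[v(\sigma)-v(\sigma')].\tag{6}$$
The function $w^*$ is $p$-Lipschitz in $v$. It is concave in $x$, because $w$ is jointly concave in $(x,y)$. Since $X(t)$ is a martingale, Jensen's inequality gives the upper bound.

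For the lower bound, let $y$ be the maximizer at time $\sigma$. By Lemma A1a, both $EW(\sigma)$ and $Ew(v(\sigma'),X(\sigma'),y)$ are within $C$ of $E[ry-p(y-S)^+]$. The second of these is at most $EW(\sigma')$.

Apply (6) with $\sigma=\beta\wedge\beta'$, once for $\sigma'=\beta$ and once for $\sigma'=\beta'$. With (5), this yields
$$R(\pi')-R(\pi)\le C+Cd+\Delta-\Delta'+M(\pi).\tag{7}$$

*Step 3: cut-offs are costly to move.* Since $v_j=\sqrt{\lambda_j}\min_{i\in H(j)}\sqrt{T_i}$, Lemma A1c gives
$$d\le C+C\sum_jE\big|\sqrt{L_j}-\sqrt{L_j'}\big|.$$
Fix a product, and put $\underline v=\min(v,v')$ and $\overline v=\max(v,v')$. At time $\beta\vee\beta'$ both $Y$ and $Y'$ are known, and the common remaining demand has variance $\underline v^2$. Lemma A1a, Lemma A1d and (3) give
$$E|\sqrt L-\sqrt{L'}|\le C+CEg(|Y-Y'|,\underline v)\le C+CEg(|Y-Y'|,\overline v)+C\sqrt d.$$
We have $|Y-Y'|\le|\delta|+|\delta'|+|\zeta|(\overline v-\underline v)+|X-X'|$, and $g$ is subadditive. By (4) and Jensen's inequality, the first three terms contribute at most $C(\sqrt\Delta+\sqrt{\Delta'}+\sqrt d)$.

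For the last term, $\overline v$ is known at time $\beta\wedge\beta'$. With $0/0=0$, optional stopping gives
$$Eg(|X-X'|,\overline v)^2\le E\frac{(X-X')^2}{\overline v}=E\frac{\overline v^2-\underline v^2}{\overline v}\le2d.$$
Thus $d\le C(1+\sqrt d+\sqrt\Delta+\sqrt{\Delta'})$, and so $d\le C(1+\sqrt\Delta+\sqrt{\Delta'})$.

Substitute this into (7). Since $C\sqrt{\Delta'}-\Delta'$ is bounded above, we obtain $R(\pi')-R(\pi)\le C+2\Delta+M(\pi)$. The result follows from (4). ∎

### Proof of Proposition 2

**a)** We may assume that $N$ is large, since for bounded $N$ all quantities have bounded means. Fix a product $j$. Let $Y(t)$ be its cumulative package sales, and put $q(t)=X(t)-\zeta v(t)$.

Take $K_1\ge1+\max_i\zeta_i^2$. Since $\lambda s+\zeta\sqrt{\lambda s}\ge-\zeta^2/4$, the threshold in Definition 1 is positive. Hence an open product is in stock, and $j$ is open exactly when $q(t)-Y(t)\ge a(u(t))$.

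Call an arrival an *opportunity* if she buys a host of $j$, the policy draws $j$, and she would accept the surcharge $r-\rho(u)$. Let $J$ count opportunities. By (D), its intensity on $(0,\beta]$ lies between $c\rho(u)^\alpha$ and $C\rho(u)^\alpha$.

*Step 1: a pathwise bound.* The product was open just before its last package sale, if there was one. Therefore
$$\delta\le1+\sup_{t\le\beta}\big[q(t)-q(\beta)-a(u(t))\big]^+.\tag{8}$$
It is closed at time $0$, because $u(0)\ge cN$ and $q(0)\le C\sqrt N$. Choose a closed time $t$ so near the supremum $t^*$ of the closed times in $[0,\beta]$ that $(t,t^*]$ contains at most one arrival. Every opportunity after $t^*$ is a sale. Hence $Y(\beta)\ge q(t)-a(u(t))+J(t,\beta]-1$, and
$$-\delta\le1+\sup_{t\le\beta}\big[q(\beta)-q(t)+a(u(t))-J(t,\beta]\big]^+.\tag{9}$$

*Step 2: the time to the cut-off.* For integers $n\ge1$, let $t_n$ be the first time at which the non-increasing process $u$ is at most $n$. At $t_n$, either at most $n$ time units remain or the hosts hold at most $n$ units. Until $\beta$, first-choice sales of hosts have intensity at least $\min_i\lambda_i$. Lemma A1b gives
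$$E(\beta-t_n)\le Cn,\qquad P(\beta-t_n>Cn)\le e^{-cn}.\tag{10}$$
The process $u$ falls at rate at most one between arrivals, and by at most two at an arrival. For $n<u(0)$ we therefore have $u(t_n)\ge n-2$. A Poisson tail bound gives, for a small constant $c_0>0$,
$$P(\beta-t_n<c_0n)\le Ce^{-cn}.\tag{11}$$
The constants in (10) and (11) do not depend on $K_1$ or $K_2$.

*Step 3: fluctuations and opportunities.* Let $F_n=\sup_{t_n\le t\le\beta}|q(t)-q(\beta)|$. We have $v(t_n)-v(t)\le\sqrt{\lambda(t-t_n)}$, so Doob's inequality and (10) give $EF_n^2\le Cn$.

Bernstein's maximal inequality states that
$$P\Big(\sup_{t\le s}|A(t)-\lambda t|\ge x\Big)\le2e^{-x^2/(2\lambda s+2x)}.$$
Apply it from time $t_{n+1}$ and use (10). For large $n$,
$$P(F_{n+1}>a(n))\le e^{-cn}+2e^{-cK_1^2\log n}.$$
For large $n<u(0)$, the intensity of $J$ on $(t_n,\beta]$ is at least $cK_2\sqrt{\log n/n}$. By (11) and Lemma A1b,
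$$P\big(J(t_n,\beta]<2a(n+1)\big)\le Ce^{-cn}+\exp\big(2a(n+1)-cK_2\sqrt{n\log n}\big).$$
In these bounds $c$ does not depend on $K_1$ or $K_2$. Let $B_n$ be the union of the two events. Choosing first $K_1$ and then $K_2$ large gives $P(B_n)\le Cn^{-4}$ for all $1\le n<u(0)$.

If $n<u(t)\le n+1$, then $t_{n+1}\le t<t_n$. The brackets in (8) and (9) are then non-positive outside $B_n$, and they are always at most $F_{n+1}+a(n+1)$. If $u(t)\le1$, they are at most $F_1+a(1)$. By the Cauchy–Schwarz inequality,
$$E|\delta|\le C+C\sum_{n\ge1}n^{-2}\sqrt{n\log(n+3)}\le C.$$

*Step 4: markdowns.* These vanish if $\alpha=0$. Otherwise product $j$ contributes at most $CE\int_0^\beta\rho(u(t))^{1+\alpha}dt$. By (10), the expected time spent with $0<u\le2^k$ is at most $C2^k$. Hence
$$M(\pi^B)\le C+C\sum_{1\le k\le1+\log_2N}2^k\,(k2^{-k})^{(1+\alpha)/(2\alpha)}\le C\varepsilon_N.$$
Proposition 1 completes part a).

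**b)** Balance was used only to show that the product is closed at some time. If it is never closed, then $-\delta\le[q(\beta)-J(0,\beta]]^+$. It suffices to bound the mean of this quantity.

For $\eta\le\min_i\lambda_i/2$ we have $u(0)\ge cN$. Since $\alpha=0$, the intensity of $J$ is at least $c$. Apply (11) with $n=\lfloor u(0)/2\rfloor$, together with Lemma A1b. This gives $c_1>0$, independent of $\eta$, such that $J(0,\beta]\ge c_1N$ outside an event of probability $Ce^{-cN}$.

Also $q(\beta)\le\eta N+F$, where $F=C\sqrt N+F_{\lceil N\rceil}$ satisfies $EF^2\le CN$. For $\eta\le c_1/2$, the mean is at most
$$E(F-c_1N/2)^++CNe^{-cN}\le\frac{2EF^2}{c_1N}+C\le C.$$

**c)** Fix a permitted pair $(i,j)$. Let $\Omega$ be the event that

- $|X_l(t)|\le C_0\sqrt N$ for all products $l$ and all $t\le N/2$, and
- $X_j(t)\ge(|\zeta_j|+1)\sqrt{\lambda_jN}+\sqrt N$ for all $t\in[N/4,N/2]$.

By Donsker's theorem, $P(\Omega)\ge c$ for a suitable constant $C_0$ and all large $N$.

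Consider a time in $[N/4,N/2]$ at which these conditions have not yet failed and fewer than $\sqrt N$ packages have been sold. All products are then in stock, and Lemma A1a gives $p_jP(\mathrm{Poisson}(\lambda_js)\ge x_j)\le r_j-c$. By (D), the objective maximized by $\pi^T$ for a class $i$ customer is at least a positive constant. So is the acceptance probability of the chosen offer. By Lemma A1b, the probability that $\Omega$ occurs and fewer than $\sqrt N$ packages are sold by $N/2$ is at most $e^{\sqrt N-cN}$.

Given any history in $\Omega$ up to time $N/2$, all $S_l$ are negative with probability at least $c$. In that case each package sold loses at least $\min_l(p_l-r_l)$ in (1) relative to (2). The loss is non-negative on every path, so $U_N-R(\pi^T)\ge c\sqrt N$. Finally, $U_N-V_N=O(N^{1/4})$ by Proposition 3, whose proof does not use part c). ∎

### Proof of Proposition 3

**a)** In the ER model, $(Y_j-S_j)^+$ units of product $j$ are procured at cost $p_j$ each. So (1) still holds, and $V^{ER}_N\le U_N$. Hosts are always available, so the proof of Proposition 2a applies with $u(t)=N-t$ and $\beta=N$. It gives a policy with $E|Y_j-S_j^+|\le C$ and $M\le C\varepsilon_N$. By (1), this policy earns at least $U_N-C\varepsilon_N$.

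**b)** By Proposition 2a it suffices to evaluate $R(\pi^B)$. All quantities below refer to $\pi^B$. Put $b(v,x)=v\min\{1,v^2/x^2\}$, with $b(v,0)=v$.

*Step 1: the projected surplus is rarely near zero.* We claim that
$$Eb(v_j,X_j)+Eg(v_j,|X_j|)\le C.\tag{12}$$
Fix a host $i$ of $j$. On $\{|\delta_i|>\sqrt N\}$ the integrand is at most $2v_j+1\le C|\delta_i|$, which has bounded mean. On the complementary event,
$$L_i\le\Lambda:=\sqrt N+2\sup_{t\le N}|X_i(t)|+|\zeta_i|\sqrt{\lambda_iN}.$$
Let $D(s)=A_i(N)-A_i(N-s)$. Since $L_i=D(T_i)$, on that event
$$N-\beta_j\le T_i\le\bar s:=\sup\{s\le N:D(s)\le\Lambda\}.$$
The variable $\bar s$ depends only on $A_i$, so it is independent of $A_j$. It satisfies $\lambda_i\bar s/2\le\Lambda+\sup_s(\lambda_is/2-D(s))$, and the last supremum has an exponential tail. Hence $E\bar s\le C\sqrt N$.

Condition on $\bar s$. Put $\bar v=1+\sqrt{\lambda_j\bar s}$ and $\omega=\inf_{N-\bar s\le t\le N}|X_j(t)|$. Then
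$$P(\omega\le x)\le Cx/\sqrt N\qquad(x\ge\bar v).$$
This is trivial if $\bar s>N/2$. Otherwise $X_j(N-\bar s)$ lies on a unit lattice and has atoms at most $C/\sqrt N$. It is independent of the maximal later displacement of $X_j(\cdot)$, whose mean is at most $2\bar v$. The bound follows.

Still conditionally on $\bar s$, we obtain
$$Eb(\bar v,\omega)\le\bar v\int_0^1P(\omega\le\bar v/\sqrt y)\,dy\le\frac{C\bar v^2}{\sqrt N},$$
$$Eg(\bar v,\omega)\le\int_0^{\sqrt{\bar v}}\min\Big\{1,\frac{C\bar v^2}{y^2\sqrt N}\Big\}\,dy\le\frac{C\bar v}{N^{1/4}}.$$
Both $b(v,x)$ and $g(v,|x|)$ are non-decreasing in $v$ and non-increasing in $|x|$. Since $E\bar v^2\le C\sqrt N$, (12) follows.

*Step 2: the loss at a cut-off.* The inequality $(y-|x|)^+\le y\min\{1,y^2/x^2\}$ for $y\ge0$ gives $E(v|Z|-|x|)^+\le Cb(v,x)$. The function $h$ is linear on each half-line. So Lemma A1a and (12) give $Eh(S)=Eh(X)+O(1)$.

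Next,
$$\big|h(x)-w^*(v,x)-\kappa v\mathbf 1\{x\ge0\}\big|\le Cb(v,x).$$
For $v=0$ both sides vanish. For $v>0$ there are three cases.

- If $x\ge(|\zeta|+1)v$, then $w^*=r(x-\zeta v)-pvE(Z-\zeta)^+=rx-\kappa v$.
- If $x\le-(|\zeta|+1)v$, the maximizer is $0$ and $w^*=px-pE(vZ-|x|)^+$.
- Otherwise the left side is $O(v)$, because $w^*(0,x)=h(x)$, while $b(v,x)\ge cv$.

Combining this with (4), (5), (12) and Proposition 2a,
$$U_N(I)-R(\pi^B)=\sum_j\kappa_jE[v_j;\,X_j\ge0]+O(\varepsilon_N).\tag{13}$$

*Step 3: coupling.* We construct the arrivals from the variables of Definition 2. For each $j$, create a provisional stream by placing $Q_{\sqrt{\lambda_jN}}(G_j)$ independent uniform points in $[0,N]$. Run $\pi^B$ on these streams. When the cut-off $\beta_j$ is reached, discard the rest of stream $j$ and replace it by $Q_{v_j}(Z_j)$ independent uniform points in $(\beta_j,N]$.

Apply the strong Markov property at the successive cut-offs. Given the observed history at each of them, the remainders of the streams in use are independent Poisson processes, independent of the $Z$'s not yet used. The replacements therefore preserve the law of the system. Given the history at $\beta_j$, the variable $Z_j$ is standard normal, and the number of discarded points is Poisson with mean $v_j^2$.

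Put $\tilde S_j=I_j-Q_{\sqrt{\lambda_jN}}(G_j)$ and $\Xi_j=\sqrt{\lambda_jN}(z_j-G_j)$. Then $j\in\mathcal D_1$ exactly when $\Xi_j<0$. We claim that
$$E\big|\sqrt{X_j^-}-\sqrt{\Xi_j^-}\big|\le C,\qquad E\big[v_j\,|\mathbf 1\{X_j\ge0\}-\mathbf 1\{\Xi_j\ge0\}|\big]\le C.\tag{14}$$

First compare $X$ with $\tilde S$. Given the history at $\beta$, their difference is centered with variance $v^2$. We have $|\sqrt{X^-}-\sqrt{\tilde S^-}|\le g(|X-\tilde S|,|X|)$, whose conditional mean is at most $g(v,|X|)$ by concavity. By Chebyshev's inequality, $v$ times the conditional probability that exactly one of $X,\tilde S$ is negative is at most $b(v,X)$. Both bounds have bounded mean by (12).

Next compare $\tilde S$ with $\Xi$. Lemma A1a gives $E|\tilde S-\Xi|\le C$. The events $\{\tilde S<0\}$ and $\{\Xi<0\}$ are upper half-lines in $G$, so they are nested. Their probabilities differ by at most $C/\sqrt N$, again by Lemma A1a. Since $v\le\sqrt{\lambda N}$, this proves (14).

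*Step 4: sell-out times.* Define
$$\Psi_j(x,v)=\sqrt{x^-}+\mathbf 1\{x\ge0\}\sqrt{v(Z_j-\zeta_j)^+}.$$
By construction, $L=\big(\delta-\min(X,\zeta v)+Q_v(Z)-v^2\big)^+$, where now $Z=Z_j$. By Proposition 2a and Lemma A1a, $\sqrt L$ is within bounded mean distance of $\sqrt{(vZ-\min(X,\zeta v))^+}$.

Given the history at $\beta$, the mean distance of this last variable from $\Psi(X,v)$ is at most $Cg(v,|X|)$. For $v=0$ the two agree. For $v>0$, take the three cases of Step 2 in order.

- In the first, the two variables agree.
- In the second, they differ by at most $v|Z|/\sqrt{|X|}=|Z|\,g(v,|X|)$.
- In the third, both have mean $O(\sqrt v)$, while $g(v,|X|)\ge c\sqrt v$.

Since $\sqrt{v(Z-\zeta)^+}\le v+(Z-\zeta)^+$, (14) lets us replace $X$ by $\Xi$ at bounded cost. With (12) and Lemma A1c, we conclude that
$$E\big|\sqrt{\lambda_jT_j}-\Psi_j(\Xi_j,v_j)\big|\le C.\tag{15}$$

*Step 5: comparison with the cascade.* Put $\hat T_j=\tau_jN^{1/2^k}$ for $j\in\mathcal D_k$, and $\hat v_j=\sqrt{\lambda_j\theta_j}\,N^{1/2^{k+1}}$ for $j\in\mathcal C_k$. Set all other $\hat T_j$ and $\hat v_j$ to zero. By Definition 2,
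$$\sqrt{\lambda_j\hat T_j}=\Psi_j(\Xi_j,\hat v_j).\tag{16}$$
We also claim that
$$E\Big[\Big|\hat v_j-\min_{i\in H(j)}\sqrt{\lambda_j\hat T_i}\Big|;\ j\notin\mathcal D_1\Big]\le C.\tag{17}$$
If $j\notin\mathcal D_1$ lies in no $\mathcal C_k$, both terms vanish. If $j\in\mathcal C_k$, they differ only when some host $i\in\mathcal D_l$, $l<k$, has $\tau_iN^{1/2^l}<\theta_jN^{1/2^k}$. This forces $N^{1/2^k}<\theta_j/\tau_i$. The difference is then at most $\hat v_j\le\sqrt{\lambda_j}\,\theta_j\tau_i^{-1/2}$.

Whenever $\tau_i$ is defined, it equals one of finitely many expressions, indexed by paths of distinct products. Each expression is a constant times a product of independent factors $|G_l-z_l|$ or $|Z_l-\zeta_l|$, raised to powers in $(0,1]$. Therefore $\tau_i^3$ and $\tau_i^{-3/4}$ have bounded means on the event that $\tau_i$ is defined. Since $\theta_j$ is one of the $\tau$'s, Hölder's inequality with exponents $3$ and $3/2$ proves (17).

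Let $\hat d=\sum_jE[\,|v_j-\hat v_j|;\,j\notin\mathcal D_1]$, which is finite. By (15), (16) and the Cauchy–Schwarz inequality,
$$E\big|\sqrt{T_j}-\sqrt{\hat T_j}\big|\le C+CE\Big[\sqrt{|v_j-\hat v_j|\,(Z_j-\zeta_j)^+};\ j\notin\mathcal D_1\Big]\le C+C\sqrt{\hat d}.$$
Since $v_j=\min_{i\in H(j)}\sqrt{\lambda_jT_i}$, (17) now gives $\hat d\le C+C\sqrt{\hat d}$. Hence $\hat d\le C$. By (13) and (14),
$$U_N(I)-R(\pi^B)=\sum_j\kappa_jE\hat v_j+O(\varepsilon_N)=\sum_{k=1}^{m-1}\gamma_k(z)N^{1/2^{k+1}}+O(\varepsilon_N).$$
The moment bounds above also show that the $\gamma_k(z)$ are bounded. ∎

### Proof of Proposition 4

**a)** Each product has exactly one host. Thus $i_k\in\mathcal C_k$ exactly when the path $i_0\to\dots\to i_k$ ending at it consists of distinct products and satisfies

- $G_{i_0}>z_{i_0}$,
- $G_{i_l}\le z_{i_l}$ for $1\le l\le k$, and
- $Z_{i_l}>\zeta_{i_l}$ for $1\le l<k$.

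On this event,
$$\sqrt{\theta_{i_k}}=\Big(\frac{G_{i_0}-z_{i_0}}{\sqrt{\lambda_{i_0}}}\Big)^{2^{-k}}\ \prod_{l=1}^{k-1}\Big(\frac{Z_{i_l}-\zeta_{i_l}}{\sqrt{\lambda_{i_l}}}\Big)^{2^{l-k}}.$$
The formula follows by independence.

**b)** The bound $U_N$ is separable, and each term of $\gamma_l$ depends on $l+1$ inventories. Keeping $U_N$ and the terms with $l<k$ in Proposition 3b gives $e_k(N)\le CN^{1/2^{k+1}}$.

For the lower bound, choose $k+1$ consecutive products on a longest cycle. Take the mixed difference of $V_N$ in their inventories, each between the levels $\lfloor\lambda_jN\rfloor$ and $\lfloor\lambda_jN+K\sqrt{\lambda_jN}\rfloor$. Hold the other inventories at balanced levels. This operation annihilates every function of at most $k$ inventories, so for large $N$ the result has absolute value at most $2^{k+1}e_k(N)$.

The operation removes $U_N$ and $\gamma_1,\dots,\gamma_{k-1}$. In $\gamma_k$, only paths through exactly the chosen products survive, and there is at least one. The function $\mu(2^{-k},\cdot)$ is strictly decreasing and $\Phi$ is strictly increasing. So the mixed difference of each surviving term tends to a strictly negative limit. The later terms and the remainder are $o(N^{1/2^{k+1}})$. Hence $e_k(N)\ge cN^{1/2^{k+1}}$ for large $N$. ∎

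### Proof of Proposition 5

**a)** A static scheme that is not a permutation leaves some product $j$ without a host. Then $Y_j=0$. Equations (1) and (2) do not require (H), and they show a loss of at least $rES_j^+\ge c\sqrt N$ against $U_N$. A permutation loses only $O(N^{1/4})$.

By Proposition 4a, all permutations have the same first coefficient,
$$\gamma_1=m\kappa\lambda^{1/4}\Phi(z)\,\mu(1/2,z).$$
The coefficient $\gamma_2$ is the number of products on cycles of length at least three, times a common factor that is bounded away from zero for $|z|\le K$. For even $m$, this number has minimum $0$, attained only by pairs. For odd $m$, it has minimum $3$, attained only by pairs and one triangle. There are finitely many schemes, so Proposition 3b gives the claim.

**b)** In the complete graph, $j\in\mathcal C_1$ exactly when $\mathcal D_1$ consists of all the other products. The sets $\mathcal C_k$ with $k\ge2$ are always empty. Hence
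$$\gamma_1=m\kappa\lambda^{1/4}\Phi(z)\,E\min_{i<m}\sqrt{(G_i-z)^+}=m\kappa\lambda^{1/4}\Phi(z)\int_0^\infty\Phi(-z-y^2)^{m-1}dy.$$
Likewise $\mu(1/2,z)=\int_0^\infty\Phi(-z-y^2)\,dy$. Subtracting the two expansions of Proposition 3b gives the result. ∎
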